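# ON THE CLUSTERING ERROR OF PENALIZED GAUSSIAN MIXTURE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maugis and Michel select a Gaussian mixture for clustering by means of a penalized likelihood criterion, justified by a Hellinger oracle inequality. We study how far this inequality controls the clustering. We construct mixtures of K equally weighted Gaussians with identity covariance, with K and the dimension growing, whose Bayes error tends to zero. They are nevertheless approximated in Kullback–Leibler divergence by mixtures with o(K) components. For suitable sample sizes and growing parameter bounds, the penalized estimator is then Hellinger consistent while its clustering error tends to one. Conversely, suppose that the true mixture has K equal weights and identity covariances, and that the fitted one has at most K components, with covariance eigenvalues in [1, λ]. If the Bayes error and the squared Hellinger distance are o(1/ln λ), the clustering error tends to zero, uniformly in K and in the dimension. The order 1/ln λ is sharp.

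**Mathematics Subject Classification.** 62H30, 62G07.

**Keywords.** Model-based clustering, penalized likelihood, Bayes error, robust identifiability.

## Introduction

Model-based clustering proceeds in two steps. A mixture density is fitted, and each observation is then assigned to its most probable component. Maugis and Michel [8] give a non asymptotic theory of the first step. Their oracle inequality has absolute constants, and the number of variables and the parameter bounds enter its penalty, beyond the model dimension, only through logarithms. One would like an equally uniform guarantee for the second step. If the true clusters hardly overlap and the density is accurately estimated, must the estimated clustering be accurate?

Positive answers are known when the required accuracy may depend on the number K of clusters or on the smallest weight. This is the setting of Diakonikolas *et al.* [5], Liu and Moitra [7] and Bakshi *et al.* [1]; see also the recent Hellinger lower bounds of Nguyen *et al.* [10]. Zhang and Meilă [14] obtain explicit bounds for spherical mixtures, both of which are assumed to be well separated. A maximum likelihood estimator (MLE) carries no such guarantee of separation.

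Negative results of two kinds are familiar. Regev and Vijayaraghavan [11] construct nearly indistinguishable spherical mixtures with distant parameters, at separation o(√ln K). Also, likelihood criteria tend to split non-Gaussian clusters, which motivates the ICL criterion [2, 3]. These results do not concern the merging of Gaussian clusters with vanishing Bayes error in a correctly specified model.

We show that such merging occurs, so that the oracle inequality of [8] has no equally uniform counterpart for clustering. We also prove a converse inequality which makes no separation assumption on the fitted mixture and whose constants depend neither on K nor on the dimension. For equally weighted clusters with identity covariance, the example and the converse match up to constants. To our knowledge both are new.

Section 1 fixes the framework. The results are stated in Section 2 and discussed in Section 3. They are proved in Appendix A, using an anti-concentration inequality (Appendix B) and a standard likelihood bound (Appendix C).

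## 1. Clustering by density estimation

### 1.1. Framework

Let $f=\sum_{i=1}^K p_i\varphi_i$ be a Gaussian mixture on $\mathbb R^Q$. Let $Z$ have law $(p_i)$, and let $X$ have density $\varphi_Z$ given $Z$. Mixtures always come with their list of components, and densities are identified with measures. The *Bayes error* of $f$ is

$$e(f)=1-\int\max_i p_i\varphi_i .$$

A second mixture $g=\sum_j q_j\psi_j$ defines the maximum a posteriori (MAP) rule $c_g(x)=\operatorname{argmax}_j q_j\psi_j(x)$. Its *clustering error* on a new observation is

$$R_f(g)=\min_\pi \mathbb P\{\pi(c_g(X))\ne Z\},$$

where $\pi$ ranges over the permutations of $\mathbb N^*$. If $f$ has equal weights and $g$ has $K'$ components, then

$$R_f(g)\ge 1-K'/K. \tag{1.1}$$

We write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$ and $\mathrm{KL}(f,g)=\int f\ln(f/g)$, so that $d_H^2\le \mathrm{KL}$.

### 1.2. The penalized criterion

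A model $S_m$ of [8] is indexed by $m=(K,\mathbf v)$, where $\mathbf v$ is a set of $\alpha$ relevant variables. On $\mathbf v$, its densities are $K$-component Gaussian mixtures with means in $[-a,a]^\alpha$ and covariance eigenvalues in $[\lambda_m,\lambda_M]$. The remaining variables form an independent $N(0,\omega^2I)$ vector with $\omega^2\in[\lambda_m,\lambda_M]$. We consider two collections, with ordered or non-ordered variables:

- $[L_kB_k]$, with diagonal covariances and dimension $D_m=K(2\alpha+1)$;
- $[L_kC_k]$, with free covariances and dimension $D_m=K\{1+\alpha+\alpha(\alpha+1)/2\}$.

Zero weights are allowed, so that MLEs exist. We assume $a\ge1$, $\lambda_m\le1$ and $\lambda_M\ge2$, and set

$$\Lambda=\max(a,\lambda_M,1/\lambda_m),\qquad r(m)=\frac{D_m}{n}\Big\{\ln(\Lambda Q)+\ln_+\frac n{D_m}\Big\}.$$

Given an i.i.d. sample $y_1,\dots,y_n$, let $\mathcal L(t)=\sum_i\ln t(y_i)$ and let $\hat s_m$ maximize $\mathcal L$ on $S_m$. The criterion selects $\hat m$ minimizing $-\mathcal L(\hat s_m)/n+\mathrm{pen}(m)$.

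A penalty is called *admissible* if $\theta r(m)\le \mathrm{pen}(m)\le B\theta r(m)$ for constants $B\ge1$ and $\theta\ge2\kappa_0$. Here $\kappa_0$ is the absolute constant of Lemma C.1. The constant $\mathcal A$ of [8, (A.1), (A.2)] satisfies $\ln(\Lambda Q)\le\mathcal A^2\le C\ln(\Lambda Q)$. Hence the penalties displayed in Theorems 2.2 and 2.3 of [8] are admissible once their multiplier $\kappa$ is at least $2\kappa_0$.

Suppose that the true density $f$ belongs to $S_{m^*}$, and that an admissible criterion is minimized over any set of models containing $m^*$. The oracle inequality, which also follows from Lemma C.1, then gives

$$\mathbb E\,d_H^2(f,\hat s_{\hat m})\le C\,r(m^*). \tag{1.2}$$

## 2. Main results

### 2.1. Separated clusters imitated by fewer components

**Theorem 2.1.** *For every sufficiently large $Q$, there are Gaussian mixtures $f$ and $g$ on $\mathbb R^Q$, with means in $[-Q^4,Q^4]^Q$, such that:*

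1. *$f$ has $K=Q^{3Q}$ equally weighted components with identity covariance;*
2. *$g$ has $K/Q$ components, with diagonal covariances whose entries lie in $[1,Q^5]$;*
3. *$e(f)\le 1/\ln Q$ and $\mathrm{KL}(f,g)\le 6/\ln Q$.*

*In particular, $R_f(g)\ge1-1/Q$.*

The clusters of $f$ sit on a grid. Each component of $g$ is stretched along one coordinate and runs through many of them. A point drawn from $g$ thus has one coordinate unusually far from the grid. Among $Q$ coordinates this is almost undetectable, and the spacing can still be wide enough for rounding to the grid to be almost always correct under $f$. The likelihood ratio $g/f$ has the form used in sparse signal detection by Ingster [6].

### 2.2. Failure of the likelihood criteria

Let $(\rho_Q)$ be any sequence such that $\rho_Q\to0$ and $\rho_Q\ln Q\to\infty$. Let $f$ be the mixture of Theorem 2.1 and $m^*=(K,\{1,\dots,Q\})$. Draw from $f$ a sample of size

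$$n=\lceil D_{m^*}\ln\Lambda/\rho_Q\rceil .$$

**Theorem 2.2.** *In both cases below, $f\in S_{m^*}$ and $r(m^*)\asymp\rho_Q$. Thus the Bayes error and the risk bound (1.2) tend to zero as $Q\to\infty$.*

*(a) Take $[L_kB_k]$ or $[L_kC_k]$, with $\lambda_m=1$ and $a=\lambda_M=Q^5$. Minimize an admissible criterion over all models, or over those with at most $K$ components. Then $R_f(\hat s_{\hat m})\to1$ in probability.*

*(b) Take $[L_kB_k]$, with $a=\lambda_M=1/\lambda_m=e^{Q^2}$. For every selection rule $\hat m$ such that $r(\hat m)\to0$ in probability, $R_f(\hat s_{\hat m})\to1$ in probability. This includes the rule $\hat m=m^*$.*

In case (b), no choice among the models with a vanishing risk bound can help, and even the MLE of the true model fails. Its components are diverted to single observations, as in the spurious maximizers described by Day [4]. Theorem 2.1 allows this to happen to almost all components without harming the density estimate.

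### 2.3. The threshold for recovering the clusters

Given $X$, draw $\hat Z=j$ with probability $q_j\psi_j(X)/g(X)$, conditionally independently of $Z$. For $\varepsilon\in(0,1]$, set

$$P_\varepsilon(f,g)=\mathbb P\Big\{\ln\frac{q_{\hat Z}}{p_Z}+\frac14d_H^2(\varphi_Z,\psi_{\hat Z})\ge\varepsilon\Big\},\qquad \eta(f,g)=e(f)+d_H^2(f,g).$$

Outside this event, the fitted component is not much heavier than the true cluster. Moreover, it can differ appreciably from the true component only by being lighter.

**Theorem 2.3.** *Let $f$ and $g$ be Gaussian mixtures in any dimension, with arbitrary means, weights and numbers of components. Suppose that the covariance eigenvalues of $g$ lie in $[\lambda_m,\lambda_M]$, where $\lambda_m\le 1$ and $\lambda_M\ge2$.*

*(i) If the covariance eigenvalues of $f$ lie in the same interval, then*
$$P_\varepsilon(f,g)\le C(\lambda_M/\lambda_m,\varepsilon)\,\eta(f,g).$$

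*(ii) If $f$ has identity covariances, then*
$$P_\varepsilon(f,g)\le\varepsilon+C(\lambda_m,\varepsilon)\,\eta(f,g)\ln\lambda_M .$$

**Corollary 2.4.** *Consider a sequence of pairs $(f,g)$ in which $f$ has $K$ equal weights and $g$ has at most $K$ components. Both $K$ and $Q$ may vary arbitrarily. Assume one of the following:*

- *case (i) holds, $\lambda_M/\lambda_m$ is fixed and $\eta(f,g)\to0$;*
- *case (ii) holds, $\lambda_m$ is fixed and $\eta(f,g)\ln\lambda_M\to0$.*

*Then $R_f(g)\to0$.*

For $\lambda\ge2$, let $\eta^*(\lambda)$ be the infimum of $\eta(f,g)$, over all $Q$ and $K$, among the following pairs: $f$ has $K$ equal weights and identity covariances, $g$ has at most $K$ components with covariance eigenvalues in $[1,\lambda]$, and $R_f(g)\ge1/2$.

**Corollary 2.5.** *There are absolute constants $c,C>0$ such that, for all $\lambda\ge2$,*
$$\frac c{\ln\lambda}\le\eta^*(\lambda)\le\frac C{\ln\lambda}.$$

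The same threshold governs the estimator. Let $f\in S_{m^*}$ have $K$ equal weights and identity covariances, take $\lambda_m=1$, and minimize an admissible criterion over the models with at most $K$ components. By (1.2) and Corollary 2.4,

$$\{e(f)+r(m^*)\}\ln\lambda_M\to0\quad\Longrightarrow\quad R_f(\hat s_{\hat m})\to0\ \text{ in probability}.$$

By Theorem 2.2(a), the error can tend to one when the product on the left diverges, however slowly.

## 3. Discussion

The eigenvalue bounds have only a logarithmic effect on the density risk in [8], but they decide whether a small density risk says anything about the clusters. With a fixed eigenvalue ratio, equal weights and no surplus of components, vanishing Hellinger and Bayes errors suffice. When $\lambda_M$ grows, they do not.

The example needs a very large number of clusters, and its errors decrease slowly. It is an obstruction to uniform theorems and makes no prediction for ordinary sample sizes. Corollary 2.5 shows that the slow decrease in $\lambda_M$ is unavoidable in this setting.

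Several questions remain open. We have not determined the smallest possible $K$ in Theorem 2.1, nor the best dependence on $\lambda_M/\lambda_m$ in Theorem 2.3(i). Theorem 2.3 allows a cluster to be split into lighter components, which is why Corollary 2.4 restricts the weights and the number of components. Finally, the example does not cover the collection $[LC]$ of [8], where all components share one covariance matrix.

## A. Proofs of the main results

### A.1. Proof of Theorem 2.1

**Construction.** Let $\phi$ be the standard normal density on $\mathbb R$. Define $\Delta>1$ by $e^{\Delta^2/2}=Q\Delta$, so that $2\ln Q\le\Delta^2\le4\ln Q$ for large $Q$. Put $L=Q^3$, $I=[-L\Delta,L\Delta]$ and $\sigma=2Q^2\Delta$.

Divide $I$ into $L$ intervals of length $2\Delta$. Let $h$ be the uniform mixture of the Gaussians of variance 1 centred at their midpoints. Divide $I$ also into $Q$ intervals of length $\sigma$. Let $u$ be the uniform mixture of the Gaussians of variance $\sigma^2$ centred at their midpoints. Set

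$$f(x)=\prod_{k=1}^Qh(x_k),\qquad g(x)=\frac1Q\sum_{k=1}^Qu(x_k)\prod_{l\ne k}h(x_l).$$

These mixtures have $K=L^Q$ and $Q^2L^{Q-1}=K/Q$ components, and their parameters satisfy the stated bounds. Rounding each coordinate to the nearest centre gives

$$e(f)\le 2Q\phi(\Delta)/\Delta\le\Delta^{-2}.$$

**Moments of the likelihood ratio.** A unimodal density $p$ satisfies $\sum_{j\in\mathbb Z}p(x+j\sigma)\le1/\sigma+\max p$. Hence $u\le1/(L\Delta)$. Also, with $N$ standard normal,

$$u(I^c)\le\frac2Q\sum_{j\ge1}\mathbb P(N>j-\tfrac12)\le\frac1Q .$$

For $X\sim f$, the variables $Y_k=(u/h)(X_k)\mathbf 1_I(X_k)$ are i.i.d., with mean in $[1-1/Q,1]$. Their average $\bar Y$ is at most $(g/f)(X)$. At offset $v$ from a centre, $h\ge\phi(v)/L$. Therefore

$$\mathbb EY_1^2=\int_I\frac{u^2}h\le\frac{\sqrt{2\pi}}{\Delta^2}\int_{-\Delta}^{\Delta}e^{v^2/2}dv\le\frac{4\sqrt{2\pi}\,e^{\Delta^2/2}}{\Delta^3}\le\frac{11Q}{\Delta^2},$$

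where we used $v^2\le\Delta|v|$.

**The divergence.** We have $-\ln y\le(1-y)+(1-y)^2$ for $y\ge1/2$, and the right-hand side is positive for $y<1/2$. Thus

$$\mathbb E\big[\ln(f/g)(X);\ \bar Y\ge\tfrac12\big]\le Q^{-1}+Q^{-2}+11\Delta^{-2}.$$

Nonnegative i.i.d. variables satisfy $\mathbb P(\bar Y\le\mathbb E\bar Y-x)\le\exp\{-Qx^2/(2\mathbb EY_1^2)\}$, see [9]. Taking $x=1/4$ gives $\mathbb P(\bar Y<1/2)\le e^{-\Delta^2/352}$.

By Jensen's inequality, $\ln(f/g)(X)\le Q^{-1}\sum_k\ln(h/u)(X_k)$. Using $h\le1$ and keeping only the nearest component of $u$, we get $\ln(h/u)(x)\le C\ln Q+\operatorname{dist}(x,I)^2$. So the positive part of $\ln(f/g)(X)$ has $L^2$ norm $O(\ln Q)$. By the Cauchy–Schwarz inequality, the event $\{\bar Y<1/2\}$ contributes at most $o(\Delta^{-2})$. Hence $\mathrm{KL}(f,g)\le12\Delta^{-2}\le 6/\ln Q$ for large $Q$. The last assertion follows from (1.1). □

### A.2. Proof of Theorem 2.2

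Write $\delta=1/\ln Q$, $K_g=K/Q$ and $m_g=(K_g,\{1,\dots,Q\})$. Since $\ln(Qn/D_{m^*})=O(\ln\Lambda)$, we have $r(m^*)\asymp\rho_Q$ and $r(m_g)=O(\rho_Q/Q)=o(\delta)$.

Markov's inequality gives $\mathbb P\{\mathcal L(g)-\mathcal L(f)>x\}\le e^{-x}$. Consequently

$$\mathbb E\{\mathcal L(f)-\mathcal L(g)\}_+\le n\,\mathrm{KL}(f,g)+1=O(n\delta). \tag{A.1}$$

If the selected model omits a variable, its MAP rule is independent of the corresponding coordinate of the grid label $Z$. That coordinate is uniform on $L$ values, so the error is at least $1-1/L$. We may therefore restrict attention to $\hat m=(K',\{1,\dots,Q\})$. Write $\hat s=\hat s_{\hat m}$.

**Proof of (a).** Lemma C.1 and the definition of $\hat m$ give

$$\mathrm{pen}(\hat m)-\kappa_0r(\hat m)\le\mathrm{pen}(m_g)+\{\mathcal L(f)-\mathcal L(g)+2\xi\}/n .$$

By admissibility and (A.1), $r(\hat m)=O_P(\delta)$. Since $r(\hat m)\ge D_{\hat m}\ln\Lambda/n$, it follows that

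$$K'/K=D_{\hat m}/D_{m^*}=O_P(\delta/\rho_Q)=o_P(1).$$

Inequality (1.1) concludes.

**Proof of (b).** By (1.1) and the assumption on $\hat m$, we may suppose that $K'\ge K_g$ and $r(\hat m)\le1$. Here $\ln n=O(Q\ln Q)$ and $\ln\Lambda=Q^2$. Hence, for large $Q$,

$$n\le\Lambda,\qquad K'\le n/2,\qquad (K'+K)\,Q\ln n=o(n\delta).$$

Every component density is bounded by $P=(\Lambda/2\pi)^{Q/2}$. Note that $\ln P\le n$ and $K\ln P\asymp n\rho_Q$.

With probability tending to one, for all $i\ne j$ and all $k$,

$$y_i\in[-n,n]^Q,\qquad f(y_i)\ge n^{-3Q},\qquad|y_{ik}-y_{jk}|\ge n^{-4}.$$

The first property follows from Gaussian tails. Within the cube, the second fails with probability at most $n(2n)^Qn^{-3Q}$. The third fails with probability at most $Qn^{-2}$, since $h\le1$. We work on this event.

Call a component of $\hat s$ *thin* if one of its variances is below $n^{-10}$, and *regular* otherwise. Let $J$ be the number of regular components.

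*Step 1: upper bound on the likelihood.* For each thin component, at most one observation lies at distance less than $n^{-4}/2$ from its mean in a chosen thin coordinate. Thus, apart from at most $K'-J$ exceptional observations, the thin components together contribute at most $Pe^{-n^2/8}\le f(y_i)/n$ to $\hat s(y_i)$.

In the regular components, project the means onto $[-n,n]^Q$ and cap the variances at $4n^2$. This does not decrease their densities on the cube. Normalize their weights to obtain a mixture $t_0$, taking $t_0=f$ if their total weight is zero. Let $t_1=(1-1/n)t_0+f/n$.

At non-exceptional observations, $\hat s\le t_1/(1-1/n)$. At exceptional ones, $\hat s\le P\le Pn^{3Q+1}t_1$. The mixture $t_1$ has at most $K'+K$ components and belongs to the collection with bounds $a=\lambda_M=1/\lambda_m=n^{10}$. Lemma C.1 for that collection gives

$$\mathcal L(t_1)-\mathcal L(f)\le C(K'+K)Q\ln n+O_P(1).$$

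Therefore

$$\mathcal L(\hat s)\le\mathcal L(f)+(K'-J)\ln P+o_P(n\delta).$$

*Step 2: lower bound on the likelihood.* With $k=K'-K_g$, the density

$$(1-k/n)\,g+\frac1n\sum_{i\le k}N(y_i,\lambda_mI)$$

belongs to $S_{\hat m}$. Since $g\le1$ and $k\le n/2$,

$$\mathcal L(\hat s)\ge\mathcal L(g)+k(\ln P-\ln n-2).$$

With Step 1 and (A.1), this yields $(J-K_g)\ln P\le O_P(n\delta)$. Hence $J/K\to0$ in probability.

*Step 3: the thin components are rarely chosen.* Since $g\in S_{\hat m}$ and $r(\hat m)\to0$, Lemma C.1 and (A.1) give $d_H(f,\hat s)\to0$ in probability.

To each thin component attach the slab of half-width $n^{-4}$ around its mean, in its chosen coordinate. These slabs have total $f$-mass at most $2K'n^{-4}$. Let $U$ be the set of points outside the slabs at which the MAP component is thin. On $U$, $\hat s$ is at most $K'$ times its thin part, so $\hat s(U)\le K'e^{-n^2/2}$. Thus

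$$f(U)\le2\hat s(U)+2d_H^2(f,\hat s)=o_P(1).$$

The regular labels classify correctly a mass of at most $J/K$. Hence $R_f(\hat s)\to1$ in probability. □

### A.3. Proof of Theorem 2.3

Discard components of weight zero, and write $\eta=\eta(f,g)$. Let $A_i$ be the MAP cells of $f$, and let $f^*=\max_ip_i\varphi_i$. Since $d_H^2(f,f^*)\le e(f)$, we have $d_H^2(f^*,g)\le2\eta$. Put

$$J_i=\{j:\ \ln(q_j/p_i)+d_H^2(\varphi_i,\psi_j)/4\ge\varepsilon\},\qquad g_i=\sum_{j\in J_i}q_j\psi_j,$$

and $B_i=\{g_i>(1+\varepsilon/4)p_i\varphi_i\}$. Then

$$\sum_ip_i\varphi_i(B_i)\le e(f)+\int f^*\mathbf 1\{g>(1+\varepsilon/4)f^*\}\le C\varepsilon^{-2}\eta. \tag{A.2}$$

Similarly, $\int f^*\mathbf 1\{f^*>2g\}\le C\eta$. Since $P_\varepsilon=\sum_i\int p_i\varphi_i\,g_i/g$ and $g_i\le g$, we obtain

$$P_\varepsilon\le C\varepsilon^{-2}\eta+2\sum_i\int_{A_i\setminus B_i}g_i . \tag{A.3}$$

For each $i$, make an affine change of variables turning $\varphi_i$ into the standard Gaussian. This preserves Hellinger distances. We apply Proposition B.2 to $(\psi_j)_{j\in J_i}$, with $w_j=q_j/p_i$.

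*Case (i).* The transformed eigenvalues lie in $[1/\lambda,\lambda]$, where $\lambda=\lambda_M/\lambda_m$. Use Appendix B with this interval and $T=16$. There are then no wide directions, so

$$\int_{B_i^c}g_i\le C(\lambda,\varepsilon)\,p_i\varphi_i(B_i).$$

Inequalities (A.2) and (A.3) conclude.

*Case (ii).* The changes of variables are translations. So, in the original coordinates, the weight $\zeta_j$ attached to $\psi_j$ in Appendix B does not depend on $i$. Take $\vartheta=\varepsilon/8$ and $T=512/\varepsilon^2$. By (B.1), $\psi_j(\zeta_j<\vartheta)\le2\vartheta$. Since the cells $A_i$ are disjoint,

$$\sum_i\int_{A_i\setminus B_i}g_i\le2\vartheta+\frac1\vartheta\sum_i\int_{B_i^c}\sum_{j\in J_i}q_j\zeta_j\psi_j\le2\vartheta+\frac{16}{\vartheta T}+C(\lambda_m,\varepsilon)\,\eta\ln\lambda_M .$$

The last step uses Proposition B.2 and (A.2). The first two terms add up to $\varepsilon/2$, and (A.3) concludes. □

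### A.4. Proofs of Corollaries 2.4 and 2.5

Since $P_\varepsilon$ is nonincreasing in $\varepsilon$, Theorem 2.3 implies $P_\varepsilon\to0$ for every fixed $\varepsilon$. Put $W=1/(Kq_{\hat Z})$ and $H=d_H^2(\varphi_Z,\psi_{\hat Z})$. Then

$$\ln W\ge H/4-o_P(1).$$

The law of $\hat Z$ is within total variation $o(1)$ of $(q_j)$. Under $(q_j)$, the mean of $W$ is at most one, because $g$ has at most $K$ components. As $W\ge1-o_P(1)$, this forces $W\to1$ in probability, and then $H\to0$ in probability.

Next, $\mathbb E\varphi_Z(A_Z)=1-e(f)\to1$, so $\psi_{\hat Z}(A_Z)\to1$ in probability. Say that $j$ is *attached* to $i$ if $q_j\ge0.9/K$ and $\psi_j(A_i)\ge0.9$. Each $j$ is attached to at most one $i$, and $\hat Z$ is attached to $Z$ with probability tending to one.

If two components are attached to $i$, then $g(A_i)\ge1.62/K$. This happens for only $o(K)$ indices, since

$$\sum_i|g(A_i)-1/K|\le\|f-g\|_1+2e(f)\to0.$$

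Hence some permutation $\pi$ satisfies $\mathbb P\{\pi(\hat Z)=Z\}\to1$. It follows that $\pi^{-1}(c_f(X))=\hat Z$ with probability tending to one. The rule $c_g(X)$ is the best predictor of $\hat Z$ given $X$, so it has the same property. Therefore $\mathbb P\{\pi(c_g(X))=Z\}\to1$, which proves Corollary 2.4.

If the lower bound of Corollary 2.5 failed, there would be a sequence with $\eta\ln\lambda\to0$ and $R_f(g)\ge1/2$, contradicting Corollary 2.4. For large $\lambda$, the upper bound follows from Theorem 2.1 with $Q=\lfloor\lambda^{1/5}\rfloor$. For bounded $\lambda$, take $K=2$ and let $g$ be a standard Gaussian. Then $R_f(g)=1/2$ and $\eta\le3$. □

## B. Tools: anti-concentration for sums of Gaussian densities

We show that a sum of heavy Gaussians cannot stay close to the standard Gaussian density $\varphi$ on $\mathbb R^Q$ without exceeding it on a set of appreciable mass. The argument is an integration by parts, in the spirit of Stein's method [12].

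Fix $\varepsilon\in(0,1]$, $\lambda_m\le1$ and $T\ge16$. In this appendix, constants depend only on these three numbers. Choose $\tau_0\in(0,\lambda_m]$ such that

$$\{T+\ln(1/\tau)\}\sqrt\tau\le1/2\qquad\text{for all }\tau<\tau_0 .$$

Let $\psi=N(\nu,\Sigma)$ have covariance eigenvalues in $[\lambda_m,\lambda_M]$, with $\lambda_M\ge2$. In an orthonormal eigenbasis, write $\Sigma^{-1}=\operatorname{diag}(\tau_k)$ and $z_k=\sqrt{\tau_k}(x_k-\nu_k)$. Direction $k$ is *wide* if $\tau_k<\tau_0$. There is no wide direction when $\lambda_M\le1/\lambda_m$.

Let $d$ be the number of wide directions and $\Gamma=\sum_{k\text{ wide}}z_k^2$. Define $\zeta=(1+\Gamma/d)^{-1}$, with $\zeta=1$ if $d=0$. Then

$$\int\psi/\zeta\le2. \tag{B.1}$$

### B.1. A vector field for one component

**Lemma B.1.** *Let $\ell=\ln(\psi/\varphi)$. There are a smooth function $M\ge\varepsilon$ and a smooth vector field $V$, whose derivatives have polynomial growth, such that*

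$$|\nabla\ell|+|\nabla\ln M|\le C\sqrt M,\qquad|V|\le\frac{C\ln\lambda_M}{\sqrt M}, \tag{B.2}$$

*and, on the set $\{\ell\le d_H^2(\varphi,\psi)/4-\varepsilon/2\}$,*

$$\frac{\operatorname{div}(\psi V)}\psi\ge\frac\zeta8-\frac{\mathbf 1_{d\ge1}}T. \tag{B.3}$$

*Proof.* We have $\ell=\sum_k\ell_k(x_k)$, where $\ell_k=(x_k^2-z_k^2+\ln\tau_k)/2$. We first construct a field $U=(U_k(x_k))_k$. For such a field,

$$\operatorname{div}(\psi U)/\psi=\sum_k\mathcal D_k,\qquad\mathcal D_k=U_k'-\sqrt{\tau_k}\,z_kU_k .$$

*Directions that are not wide.* Put $\kappa_k=(1/\tau_k-1+\ln\tau_k)/2$ and

$$U_k=\Big(\frac{1-\tau_k}{2\tau_k}-\frac{\kappa_k}2\Big)(x_k-\nu_k)+\frac{\nu_k}{\tau_k},\qquad G_k=\frac{\kappa_k(1+z_k^2)+\nu_k^2}2 .$$

Expanding gives $\mathcal D_k+\ell_k=G_k$. For $\tau_k\in[\tau_0,1/\lambda_m]$ we have $\kappa_k\asymp(1-\tau_k)^2$. Hence, for some constant $C_1\ge10$,

$$(\ell_k')^2+U_k^2+(G_k')^2\le C_1G_k .$$

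This coordinate contributes $\kappa_k+\nu_k^2/2\le2G_k$ to $\mathrm{KL}(\psi,\varphi)$.

*Wide directions.* Put

$$\beta_k=T+\ln(1/\tau_k),\qquad U_k=\beta_kx_k,\qquad G_k=(x_k^2+z_k^2)/4 .$$

Since $\beta_k\sqrt{\tau_k}\le1/2$,

$$\mathcal D_k+\ell_k\ge G_k+\beta_k/2-z_k^2 .$$

Moreover, $(\ell_k')^2\le8G_k$, $(G_k')^2\le2G_k$ and $U_k^2\le4\beta_k^2G_k$.

*Summation.* Let $G=\sum_kG_k$ and $b=\sum_{k\text{ wide}}\beta_k\ge Td$. We have $d_H^2(\varphi,\psi)\le2G+b$ everywhere. Indeed, $d_H^2\le\mathrm{KL}(\psi,\varphi)\le2G$ if $d=0$, and $d_H^2\le2\le b$ otherwise. On the set in the statement, it follows that

$$\sum_k\mathcal D_k\ge G+\frac b2-\Gamma-\ell\ge\frac\varepsilon2+\frac G2+\frac b4-\Gamma. \tag{B.4}$$

*Normalization.* Define

$$M=\varepsilon+b+\frac{\varepsilon G}{8C_1},\qquad V=\frac{\zeta U}M .$$

The bounds (B.2) follow from $G\le CM$, $M\ge\varepsilon$ and $\beta_k\le T+\ln\lambda_M$.

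Since $|U\cdot\nabla G|\le C_1(1+b)G$ and $M\ge\varepsilon(1+b)$, we have $|U\cdot\nabla\ln M|\le G/8$. If $d\ge1$, then $b\ge16$, and the Cauchy–Schwarz inequality gives

$$|U\cdot\nabla\ln\zeta|\le\frac{\sum_{k\text{ wide}}|x_kz_k|}{d+\Gamma}\le\frac{2\sqrt{G\Gamma}}{1+\Gamma}\le\sqrt G\le\frac{G+b}8 .$$

Combining these two bounds with (B.4),

$$\frac{\operatorname{div}(\psi V)}\psi\ge\frac\zeta M\Big(\frac\varepsilon2+\frac G4+\frac b8-\Gamma\Big)\ge\frac\zeta8-\frac{\zeta\Gamma}M .$$

Finally, $\zeta\Gamma\le d$ and $M\ge Td$, which gives (B.3). □

### B.2. Sums of components

**Proposition B.2.** *Let $(\psi_j)$ be a finite family of Gaussian densities with covariance eigenvalues in $[\lambda_m,\lambda_M]$, and let $\zeta_j$ be the associated functions. Let $w_j>0$ satisfy*

$$\ln w_j+d_H^2(\varphi,\psi_j)/4\ge\varepsilon,$$

*and put $S=\sum_jw_j\psi_j/\varphi$. Then*

$$\int_{\{S\le1+\varepsilon/4\}}\sum_jw_j\zeta_j\psi_j\le\frac{16}T+C\ln\lambda_M\;\varphi(S>1+\varepsilon/4).$$

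*If no component has a wide direction, then $\zeta_j=1$ and the term $16/T$ can be omitted.*

*Proof.* Let $\ell_j,M_j,V_j$ be given by Lemma B.1, and put $s_j=w_j\psi_j/\varphi$. The product $|V_j||\nabla\ell_k|$ is controlled only when $M_k\lesssim M_j$. We therefore cut off $V_j$ using only those components.

Choose smooth nonincreasing functions $\omega,\chi:\mathbb R\to[0,1]$ such that:

- $\omega=1$ on $(-\infty,0]$ and $\omega=0$ on $[1,\infty)$;
- $\chi=1$ on $(-\infty,1+\varepsilon/4]$ and $\chi=0$ on $[1+\varepsilon/2,\infty)$.

For $u\in[0,1]$, define

$$F_j(x,u)=\sum_ks_k(x)\,\omega\Big(\ln\frac{M_k(x)}{M_j(x)}-u\Big),\qquad\chi_j(x)=\int_0^1\chi(F_j(x,u))\,du .$$

The function $F_j$ is nondecreasing in $u$, and $F_j\le S$. In particular, $\chi_j=1$ and $\nabla\chi_j=0$ on $\{S\le1+\varepsilon/4\}$.

Call $j$ *active* at $x$ if $F_j(x,0)\le1+\varepsilon/2$. For inactive $j$, both $\chi_j(x)$ and $\nabla\chi_j(x)$ vanish. Considering the active index with the largest $M_j(x)$ shows that

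$$\sum_{j\text{ active}}s_j(x)\le1+\varepsilon/2\le2. \tag{B.5}$$

An active index therefore satisfies

$$\ell_j\le\varepsilon/2-\ln w_j\le d_H^2(\varphi,\psi_j)/4-\varepsilon/2,$$

so (B.3) applies to it.

Only indices with $M_k\le e^2M_j$ contribute to $F_j$ or to its derivatives. Since $\nabla s_k=s_k\nabla\ell_k$, the bounds (B.2) give

$$|\nabla_xF_j|\le C\sqrt{M_j}\,(F_j+\partial_uF_j).$$

Now $|\chi'(F_j)|F_j\le2\|\chi'\|_\infty$. By monotonicity, $\int_0^1|\chi'(F_j)|\,\partial_uF_j\,du\le1$. Hence $|\nabla\chi_j|\le C\sqrt{M_j}$. With (B.2) and (B.5), this yields

$$\sum_js_j|V_j||\nabla\chi_j|\le C\ln\lambda_M\;\mathbf 1\{S>1+\varepsilon/4\}.$$

The field $\sum_j\chi_jw_j\psi_jV_j$ and its divergence have Gaussian decay, so the divergence integrates to zero. Using (B.3) and (B.5), we obtain

$$\frac18\int\varphi\sum_j\chi_js_j\zeta_j\le\frac2T+C\ln\lambda_M\;\varphi(S>1+\varepsilon/4).$$

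The term $2/T$ is absent when there is no wide direction. Restricting the integral to $\{S\le1+\varepsilon/4\}$ ends the proof. □

## C. A uniform likelihood bound

The following bracketing argument is standard; see Wong and Shen [13].

**Lemma C.1.** *There is an absolute constant $\kappa_0$ with the following property. For each collection of Section 1.2 and an i.i.d. sample from $f$, there is a random variable $\xi\ge0$ with $\mathbb P(\xi>x)\le e^{-x}$ such that, for all $m$ and all $t\in S_m$,*

$$d_H^2(f,t)\le\frac{\mathcal L(f)-\mathcal L(t)+2\xi}n+\kappa_0r(m).$$

*Proof.* By [8, Propositions B.4 and B.6], for $\epsilon\in(0,1]$ the model $S_m$ is covered by at most $\exp\{CD_m\ln(\Lambda Q/\epsilon)\}$ brackets of Hellinger size $\epsilon$. Take $\epsilon_m=1\wedge(D_m/n)$ and let $N_m$ be the corresponding number of brackets. The weights $x_m=K+\alpha\ln(eQ)$ satisfy $\sum_me^{-x_m}\le1$.

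By Markov's inequality and a union bound, with probability at least $1-e^{-x}$, every upper bracket $\bar t$ of every model satisfies

$$\tfrac12\{\mathcal L(\bar t)-\mathcal L(f)\}\le n\ln\int\sqrt{f\bar t}+\ln N_m+x_m+x .$$

Let $\xi$ be the smallest $x\ge0$ for which all these inequalities hold. If $t$ belongs to the bracket, then $\mathcal L(t)\le\mathcal L(\bar t)$ and

$$\int\sqrt{f\bar t}\le1-d_H^2(f,t)/2+\epsilon_m .$$

The result follows from $\ln y\le y-1$ and $n\epsilon_m+\ln N_m+x_m\le Cn\,r(m)$. □
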